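# A Direct Proof of the Arrow–Gould–Howe Local Saddle Point Theorem

Claude

*Autonomous unpublished manuscript*

## I. Introduction

When a nonlinear program is not concave, its Lagrangian need not have a saddle point at a solution, even locally. The remedy is to let the constraints enter nonlinearly. Particular ways of doing so were given by Arrow and Hurwicz in 1956 [2], by Arrow and Solow in 1958 [3], and by Gould and Howe in 1971 [8]. Later in 1971, Arrow, Gould and Howe [1] treated a whole class of modified Lagrangians at once. For twice differentiable programs, they showed that second order sufficiency and strict complementarity yield a local saddle point when a penalty parameter is large. Rockafellar [12] removed strict complementarity for the quadratic modification in 1974. Extensions to wider classes of programs may be found in [6] and [9].

Two elementary lines of proof are in use. The one taken in [1] computes the gradient and Hessian of the modified Lagrangian, shows the Hessian to be negative definite by the lemma of Finsler [7] and Debreu [5], and applies the second derivative test. The lemma has short proofs by compactness [4, 5], but these leave the other steps in place. The second line, which Hestenes [10] follows for the quadratic modification, is indirect. It assumes failure for arbitrarily large penalties and extracts a limiting direction that contradicts the hypothesis.

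In this note the theorem of [1] is proved in full from a single alternative: *at each point near the solution, either the ordinary Lagrangian has already fallen quadratically, or the binding constraints differ from zero in proportion to the distance moved.* In the first case no penalty is needed, and in the second a fixed quadratic penalty suffices. An inequality in one variable then handles every admissible multiplier function. The only tools are Taylor's formula and the minimum of one continuous function on the unit sphere. The modified Lagrangian is never differentiated, no matrix lemma is used, and no sequence is constructed. The proof also gives quadratic decrease and says explicitly how much curvature the multiplier functions need.

The ingredients are classical, and only their arrangement is offered as new. The closest earlier work is that of Hestenes, to whom inequality (3) below is due in substance. The saving over his argument is smaller than the saving over [1]: a contradiction and a passage to a subsequence are replaced by a formula for the penalty. Separating the directions nearly tangent to the constraints from the others is also an old device. It underlies the compactness proofs of Finsler's lemma and the sufficiency proof of Maurer and Zowe [11].

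## II. Passage to an Unconstrained Maximum

Consider the program

$$
\max_{x\in R^n} f(x)\quad\text{subject to}\quad g_i(x)\le 0,\ \ i=1,\dots,m,\qquad h_j(x)=0,\ \ j=1,\dots,p,
$$

where $f$, $g_i$ and $h_j$ are twice differentiable. Its ordinary Lagrangian is

$$L(x,\mu,\psi)=f(x)-\langle\mu,g(x)\rangle-\langle\psi,h(x)\rangle .$$

The inequalities are assigned a multiplier function $\lambda(\xi,\eta,\alpha)$ with $\eta\ge0$, and the equalities a multiplier function $\phi(\xi,\eta,\alpha)$ with $\eta\in R$. In both, $\xi\in R$ and $\alpha>0$. Both functions are differentiable in $\xi$, and each subscript 1 denotes a derivative in $\xi$. Second derivatives need exist only where they appear below. With the numbering of [1], we require

(i) $\lambda_1(0,\eta,\alpha)=\eta$ for $\eta\ge 0$;

(ii) $\lambda_1(\xi,0,\alpha)=0$ for $\xi<0$;

(iii) $\lambda_{11}(0,\eta,\alpha)\to\infty$ as $\alpha\to\infty$, for each $\eta>0$;

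(v) $\phi_1(0,\eta,\alpha)=\eta$ for $\eta\in R$;

(vi) $\phi_{11}(0,\eta,\alpha)\to\infty$ as $\alpha\to\infty$, for each $\eta\in R$.

For instance, one may take $\lambda=(\eta/\alpha)e^{\alpha\xi}$ and $\phi=\alpha\xi^2+\eta\xi$.

The modified Lagrangian and its normalized form are

$$
P(x,\mu,\psi,\alpha)=f(x)-\sum_{i=1}^m\lambda(g_i(x),\mu_i,\alpha)-\sum_{j=1}^p\phi(h_j(x),\psi_j,\alpha),
$$

$$
\bar P(x,\mu,\psi,\alpha)=f(x)-\sum_{i=1}^m\big[\lambda(g_i(x),\mu_i,\alpha)-\lambda(0,\mu_i,\alpha)\big]-\sum_{j=1}^p\big[\phi(h_j(x),\psi_j,\alpha)-\phi(0,\psi_j,\alpha)\big].
$$

Their difference does not depend on $x$. Gradients and Hessians are taken in $x$, and $|\cdot|$ is the Euclidean norm.

**Theorem 1:** Let (i)–(iii), (v) and (vi) hold. Given $(x^*,\mu^*,\psi^*)$, put $I=\{i: g_i(x^*)=0\}$ and assume

(a) $\nabla L(x^*,\mu^*,\psi^*)=0$;

(b) $g(x^*)\le 0$ and $h(x^*)=0$;

(c) $\mu_i^*>0$ for $i\in I$, and $\mu_i^*=0$ for $i\notin I$;

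(d) $y^T\nabla^2L(x^*,\mu^*,\psi^*)y<0$ for every $y\ne0$ orthogonal to all $\nabla g_i(x^*)$, $i\in I$, and all $\nabla h_j(x^*)$.

Then there is a $\delta>0$ such that, for every sufficiently large $\alpha$,

$$
\bar P(x,\mu^*,\psi^*,\alpha)\le f(x^*)-\delta|x-x^*|^2 \tag{1}
$$

on a neighborhood $N$ of $x^*$, with equality at $x^*$. The neighborhood may depend on $\alpha$. In particular, $P(\cdot,\mu^*,\psi^*,\alpha)$ has a strict unconstrained local maximum at $x^*$.

**Proof:** We may take $x^*=0$ and $f(0)=0$. Let $c=(c_r)$ list the binding constraints, namely the $g_i$ with $i\in I$ and all the $h_j$. Let $\eta_r$ be the corresponding components of $\mu^*$ and $\psi^*$. By (c),

$$\ell(x):=L(x,\mu^*,\psi^*)=f(x)-\sum_r\eta_rc_r(x).$$

Let $Q=\tfrac12\nabla^2\ell(0)$, and let $J$ be the Jacobian of $c$ at $0$. Since $\ell$, $\nabla\ell$ and $c$ vanish at $0$, Taylor's formula gives, with $y=x/|x|$ and $x\to0$,

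$$
\frac{\ell(x)}{|x|^2}=y^TQy+o(1),\qquad \frac{|c(x)|^2}{|x|^2}=|Jy|^2+o(1). \tag{2}
$$

By (d), the continuous function $\max\{-y^TQy,\ |Jy|^2\}$ is positive on the unit sphere. Call its minimum there $2\delta$, and put $M=\|Q\|+1$ (operator norm) and $k=1+M/\delta$. By (2), every $x$ near $0$ satisfies $\ell(x)\le M|x|^2$, and also

$$
\text{either}\qquad \ell(x)\le-\delta|x|^2\qquad\text{or}\qquad |c(x)|^2\ge\delta|x|^2 .
$$

Because $k\delta=M+\delta$, in both cases

$$
\ell(x)-k|c(x)|^2\le-\delta|x|^2. \tag{3}
$$

Now write $\theta_r(\xi)$ for $\lambda(\xi,\eta_r,\alpha)$ or $\phi(\xi,\eta_r,\alpha)$, according to the type of $c_r$. By (i) and (v), $\theta_r'(0)=\eta_r$. By (c), (iii) and (vi), every sufficiently large $\alpha$ makes $\theta_r''(0)>2k$ for all $r$. For any such $\alpha$, Taylor's formula in one variable gives

$$
\theta_r(\xi)-\theta_r(0)\ge\eta_r\xi+k\xi^2\qquad\text{for }\xi\text{ near }0. \tag{4}
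$$

If $i\notin I$, then $\mu_i^*=0$ and $g_i(x)<0$ near $0$, so by (ii) the bracket belonging to $g_i$ in $\bar P$ vanishes there. Putting $\xi=c_r(x)$ in (4) and summing, we obtain for $x$ near $0$

$$
\bar P(x,\mu^*,\psi^*,\alpha)=f(x)-\sum_r\big[\theta_r(c_r(x))-\theta_r(0)\big]\le \ell(x)-k|c(x)|^2\le-\delta|x|^2 .
$$

At $x=0$ all of these expressions are zero. □

## III. The Saddle Point Inequalities

For the inequality in the multipliers we add the remaining condition of [1]:

(iv) $\lambda(\xi,\eta,\alpha)$ is nondecreasing in $\xi$ on $(-\infty,0]$, for $\eta\ge0$ and $\alpha>0$.

**Theorem 2:** Let (i)–(vi) and (a)–(d) hold. For every sufficiently large $\alpha$ there is a neighborhood $N$ of $x^*$ such that

$$
\bar P(x,\mu^*,\psi^*,\alpha)\le\bar P(x^*,\mu^*,\psi^*,\alpha)\le\bar P(x^*,\mu,\psi,\alpha)
$$

for all $x\in N$, $\mu\in R^m_+$ and $\psi\in R^p$.

**Proof:** Theorem 1 gives the left inequality and shows that the middle term is $f(x^*)$. At $x=x^*$, each bracket in the definition of $\bar P$ is at most zero by (b) and (iv), whatever $\mu\ge0$ and $\psi$ may be. Hence the right term is at least $f(x^*)$. □

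## APPENDIX

Two facts that serve as steps in [1] are consequences here. Neither was used above.

**Corollary 1:** Under the hypotheses of Theorem 1, for all large $\alpha$, the Hessian $H$ of $P(\cdot,\mu^*,\psi^*,\alpha)$ at $x^*$ is negative definite. Moreover, the maximum is isolated in the strong sense that some neighborhood of $x^*$ contains no other stationary point.

**Proof:** Near $x^*$ the function differs by a constant from $f-\sum_r\theta_r\circ c_r$, which is twice differentiable at $x^*$. By (1), its gradient vanishes at $x^*$ and $y^THy\le-2\delta|y|^2$ for all $y$. Its gradient at $x$ is therefore $H(x-x^*)+o(|x-x^*|)$, which is nonzero for $x\ne x^*$ near $x^*$. □

**Corollary 2 (Finsler's lemma):** Let $B$ and $A$ be real matrices of sizes $n\times n$ and $p\times n$. If $z^TBz<0$ whenever $z\neq0$ and $Az=0$, then for all large $\alpha$ we have $z^T(B-\alpha A^TA)z<0$ for every $z\ne0$.

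**Proof:** Apply Theorem 1 with $f(x)=x^TBx$, $h(x)=Ax$, no inequality constraints, $x^*=0$, $\psi^*=0$ and $\phi=\alpha\xi^2+\eta\xi$. Then $\bar P=x^T(B-\alpha A^TA)x$, and (1) extends to all $x$ by homogeneity. □

## REFERENCES

[1] K.J. Arrow, F.J. Gould and S.M. Howe, A general saddle point result for constrained optimization, Institute of Statistics Mimeo Series No. 774, University of North Carolina (Chapel Hill), 1971. Journal version: Mathematical Programming 5 (1973) 225–234. Our numbering follows the 1971 report.

[2] K.J. Arrow and L. Hurwicz, Reduction of constrained maxima to saddle-point problems, in: Third Berkeley Symposium on Mathematical Statistics and Probability, ed. J. Neyman (University of California Press, Berkeley, 1956).

[3] K.J. Arrow and R.M. Solow, Gradient methods for constrained maxima, with weakened assumptions, in: Studies in Linear and Non-linear Programming, ed. K. Arrow, L. Hurwicz, H. Uzawa (Stanford University Press, Stanford, 1958).

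[4] D.P. Bertsekas, Constrained Optimization and Lagrange Multiplier Methods (Academic Press, New York, 1982).

[5] G. Debreu, Definite and semidefinite quadratic forms, Econometrica 20 (1952) 295–300.

[6] M.V. Dolgopolik, Augmented Lagrangian functions for cone constrained optimization: the existence of global saddle points and exact penalty property, arXiv:1707.05747.

[7] P. Finsler, Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen, Commentarii Mathematici Helvetici 9 (1937) 188–192.

[8] F.J. Gould and S.M. Howe, A new result on interpreting Lagrange multipliers as dual variables, Institute of Statistics Mimeo Series No. 738, University of North Carolina (Chapel Hill), 1971.

[9] N.T.V. Hang and M.E. Sarabi, Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems, arXiv:2010.11379.

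[10] M.R. Hestenes, Optimization Theory: The Finite Dimensional Case (Wiley, New York, 1975).

[11] H. Maurer and J. Zowe, First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems, Mathematical Programming 16 (1979) 98–110.

[12] R.T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, SIAM Journal on Control 12 (1974) 268–285.
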